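# The Space Needed to Find the Best Rent-to-Buy Cutoff in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sequential rent-to-buy problem, a resource can be rented for 1 per unit time or bought for $c$, and its use times are drawn independently from an unknown distribution on $[0,M]$. The natural learning rule picks the cutoff that would have been cheapest on the $t$ use times seen so far. Krishnan, Long and Vitter set this rule aside because it stores all of them, and they approximated it in $O(\sqrt t)$ space. We determine how much space the rule really needs.

Fix $M>c$, and let $t$ be known in advance. Consider one-pass algorithms that, with constant probability, find a cutoff whose *total* cost on the $t$ use times is within $\Delta c$ of the minimum. We prove that they need $t(1+\Delta)^{-2}\exp(-O((\ln t)^{1/3}))$ bits on one explicit distribution. Conversely, a single algorithm with $t\exp(-(\ln t)^{1/3}/(\ln\ln t)^3)$ bits achieves $\Delta=o(1)$ with probability $1-o(1)$ on every distribution on $[0,M]$. For fixed $\Delta>0$, the space complexity is therefore
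$$t\cdot\exp\big(-(\ln t)^{1/3+o(1)}\big).$$
Estimating the minimum cost to the same accuracy is strictly harder and needs $t/(\ln t)^{O(1)}$ bits.

## 1 Introduction

A rent-to-buy strategy is described by a *cutoff*: it rents until the cutoff is reached and then buys. In disk power management, renting means keeping an idle disk spinning, and buying means spinning it down. When the decision recurs, the obvious way to learn is to use the cutoff that would have cost least on all past rounds [KMM]. We call it the *best cutoff in hindsight*.

Krishnan, Long and Vitter [KLV] point out that the direct implementation of this rule takes space linear in the number $t$ of rounds. Their algorithm instead keeps $O(\sqrt t)$ candidate cutoffs and uses the best candidate in hindsight. Is that compromise necessary? The use times are independent and identically distributed, and for such data even the exact median can be found while storing about $\sqrt t$ values [MuP]. One might hope that the same budget suffices for the best cutoff itself.

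In this paper we show that it does not. With $O(\sqrt t)$ words of $O(\log t)$ bits, no algorithm can guarantee to come within less than $c\,t^{1/4-o(1)}$ of the best total cost. Coming within the price of one purchase takes $t^{1-o(1)}$ bits. Yet linear space is not needed either. The largest possible saving is a factor $\exp((\ln t)^{1/3+o(1)})$, and it can be obtained without knowing the distribution.

These results concern cost on the observed history. They do not bound the space needed for small *expected* cost on the next round, which is the quantity that [KLV] ultimately control.

### 1.1 Related Work

Munro and Paterson [MuP] began the study of selection in randomly ordered streams; see Guha and McGregor [GuM] for later developments. The cost of a cutoff can be computed from ranks, so quantile sketches [KLL] give total error $O(\epsilon t)$ in space $\tilde O(1/\epsilon)$. Pham, Ta and Vu [PTV] and Ta and Vu [TaV] study the analogous problem of finding a decision-tree split in a worst-case stream. At constant total error, these approximation guarantees save nothing over storing the input. Lebeda and Tětek [LeT] test identity under Kolmogorov distance in polylogarithmic space, but their task concerns the underlying distribution and not the realized sample. We know of no earlier sublinear upper bound, or polynomial lower bound, for our problem at constant error on independent data.

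Several of our tools are borrowed. Forming cells from early examples follows [KLV]. Lemma 2 adapts the chain argument for the Littlewood–Offord problem [Erd]. Superadditivity of information is a standard tool for streaming lower bounds [BJK]. The instability of minimizers under resampling is a theme of work on noise sensitivity and chaos [BKS, Tsi, Cha]; we prove the quantitative form that we need.

Section 2 states the results. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds and can be read directly after Section 2.

## 2 Definitions and Main Analytical Results

Let $x_1,\dots,x_t$ be independent use times, or *examples*, from a distribution $D$ on $[0,M]$. As in [KLV], $\mathrm{cost}_c(x,b)$ equals $x$ if $x\le b$ and $b+c$ otherwise. Put
$$C(b)=\sum_{i=1}^t\mathrm{cost}_c(x_i,b),\qquad \mathrm{OPT}=\min_{b\ge0}C(b).$$
A cutoff $b$ is *$\Delta$-best* if $C(b)\le \mathrm{OPT}+\Delta c$.

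An *$s$-bit algorithm*, where $s\ge1$, knows $t$, $c$ and $M$. It reads the examples once, in order, and keeps $s$ bits between rounds. In the lower bounds it may also know $D$ and the round number, and it has free random bits and unlimited computation.

Our first result is the lower bound.

**Theorem 1** *For every $M>c>0$ there is a distribution $D_M$ on $[0,M]$ with the following property. For every $p>0$ there is a $k$ such that, for all large enough $t$ and all $\Delta>0$, an $s$-bit algorithm that finds a $\Delta$-best cutoff under $D_M$ with probability at least $p$ has*
$$s\ \ge\ \frac{t}{(1+\Delta)^2}\,\exp\big(-k(\ln t)^{1/3}\big).$$

Our second result shows that the exponent $1/3$ cannot be lowered, whatever hard distribution on $[0,M]$ is chosen.

**Theorem 2** *Fix $M>c>0$. There is a randomized algorithm that, for all large enough $t$,*

- *uses at most $t\exp\big(-(\ln t)^{1/3}/(\ln\ln t)^3\big)$ bits,*
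- *performs $O(\log t)$ amortized word operations per round, and*
- *outputs a $(\ln t)^{-1/4}$-best cutoff with probability $1-o(1)$, uniformly over all $D$ on $[0,M]$.*

The algorithm finds this cutoff without learning its cost accurately. Within its space bound, that is unavoidable.

**Theorem 3** *For every $M>c>0$ and $p>0$ there is a $k$ such that, for all large enough $t$ and all $\Delta>0$, an $s$-bit algorithm that estimates $\mathrm{OPT}$ to within $\Delta c$ under $D_M$ with probability at least $p$ has $s\ge t(1+\Delta)^{-2}(\ln t)^{-k}$.*

The intuition for the exponent is as follows. After a fraction $\delta$ of the stream, two savings are available. First, the examples read so far carry about $\delta\ln t$ nats of information on where the final minimizer lies, so most locations can be ignored. Second, at each dyadic scale these examples change the minimizer with probability about $\sqrt\delta$, so their finest $1/\sqrt\delta$ scales can be forgotten. The logarithm of the combined saving is about $\delta\ln t+1/\sqrt\delta$. This is smallest at $\delta\approx(\ln t)^{-2/3}$.

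From now on we scale so that $c=1$, and we write
$$J=\ln t,\qquad \lambda=\ln\ln t.$$
Implied constants may depend on $M$. "With high probability" means with probability $1-o(1)$ as $t\to\infty$.

## 3 The Main Idea: Algorithm Sieve

Algorithm Sieve rounds every example up to a multiple of $t^{-2}$. For a cutoff on this grid, rounding raises $C$ by between $0$ and $1/t$. Moving a cutoff up to the grid raises $C$ by at most $1/t$. The total loss is at most $2/t$, and we henceforth let $D$ be the rounded distribution. Ties are broken by random $O(J)$-bit tags, which are distinct with high probability.

Let $x_{(1)}\le\dots\le x_{(t)}$ be the sorted examples, and let $x_{(0)}=0$. Define
$$R(b)=\sum_i\min(x_i,b),\qquad W_k=R(x_{(k)})+t-k .$$
We have $C(x_{(k)})\le W_k$, and $C(b)\ge W_k$ for $k=|\{i:x_i\le b\}|$. Hence $\mathrm{OPT}=W_K$, where $K$ is the least rank minimizing $W$. Note also that $W_{k+1}\ge W_k-1$.

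The parameters are
$$L=\big\lceil e^{2J^{1/3}/\lambda^3}\big\rceil,\qquad \delta=\frac1{\lceil J^{2/3}/\lambda^2\rceil},\qquad \gamma=\frac{J^{-1/3}}{\sqrt\lambda},\qquad g=\lceil t^{0.9}\rceil,$$
together with $r$, the least power of two that is at least $J^3$.

The first $n\sim\mathrm{Bin}(t,1/L)$ examples are called *pilots*. The next $\mathrm{Bin}(t-n,\delta)$ are *early*, and the rest are *late*. By exchangeability, given the sorted sample, each rank is independently a pilot with probability $1/L$. Each remaining rank is independently early with probability $\delta$.

### 3.1 First Stage

The algorithm stores the pilots $p_1\le\dots\le p_n$ and sets $p_0=0$. Let $\rho_j$ be the final rank of pilot $j$, with $\rho_0=0$. *Cell $j$* consists of pilot $j$ and the examples between it and the next pilot. The algorithm maintains the count and the sum of every cell, so at the end it knows every $\rho_j$ and $W_{\rho_j}$.

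Cell $j$ is *special* if $j\le g$, if $j\ge n-g$, or if $p_{j+g}-p_{j-g}>1/2$. Otherwise it is *ordinary*. Since $\sum_j(p_{j+g}-p_{j-g})=O(g)$, there are $O(g)$ special cells. Every example in a special cell is stored.

### 3.2 Second Stage

The algorithm reads the early examples. Let $E(j)$ be the number that fall in cells before $j$. Cell $j$ receives the *score*
$$F(j)=T(p_j)-j-E(j)/\delta,\qquad\text{where } T(b)=L\sum_{i=1}^n\min(p_i,b).$$

A *level* is an integer $q$ with $t^{0.05}\le r^{q-1}$ and $r^q\le t^{0.1}$. There are $\Lambda=\Theta(J/\lambda)$ levels. Add dummy cells of infinite score until the number of cells is divisible by $r^q$ for every level $q$.

At level $q$, divide the cells into consecutive *groups* of size $r^{q-1}$. The *partner* of a group is obtained by toggling the binary digit of weight $r^q/2$ in its cell indices. Of two partners, the one containing the lower score *wins*, with ties going to the left. A cell is *selected* if its group wins at $(1/2+\gamma)\Lambda$ or more levels.

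### 3.3 Third Stage

The algorithm stores the late examples that fall in selected cells. At the end it assigns values $\widehat W_k$ to two kinds of *candidates*.

- For each rank $k$ in a special cell, it computes $\widehat W_k=W_k$ exactly.
- If $x_{(k)}$ is the $\nu$th smallest late example in a selected ordinary cell $j$, it sets
$$\widehat W_k=W_{\rho_j}+(t-\rho_j)(x_{(k)}-p_j)-\frac{\nu}{1-\delta}.$$
This formula does not require knowing $k$.

The algorithm outputs the use time of a candidate of least value.

## 4 Goodness of Algorithm Sieve

Section 4.1 shows that distant near-ties are rare for every $D$. Section 4.2 uses this to show that the best cell is kept, and Section 4.3 uses it to bound the final error. Section 4.4 accounts for space and time.

### 4.1 Guarantees about the Sample

Write $x_i=Q(u_i)$, where the $u_i$ are independent and uniform on $[0,t]$ and $Q$ is the rescaled left-continuous quantile function of $D$, with $Q(0)=0$. We may take the tie-breaking order to be the order of the $u_i$. Set $u_{(0)}=0$ and
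$$V(u)=R(Q(u))+|\{i:u_i>u\}|.$$
Then $V(u_{(k)})=W_k$ and $\min V=W_K$.

A point $u$ is *$a$-low* if $V(u)\le W_K+a$. It is *regular* if $\sqrt t<u<t-\sqrt t$ and $Q(u+\sqrt t)-Q(u-\sqrt t)\le1/2$.

By Chernoff bounds, the following hold with probability $1-O(1/t)$.

- **(E1)** Every subinterval of $[0,t]$ of length $y$ contains $y\pm O(\sqrt{yJ}+J)$ of the $u_i$.
- **(E2)** Every interval of $y$ ranks contains $y/L\pm O(\sqrt{yJ/L}+J)$ pilots.

Under (E2), every cell has $O(LJ)$ examples. Under (E1), every example in an ordinary cell $j$ is regular, because pilots $j-g$ and $j+g$ are at least $g$ ranks away from it.

**Lemma 1** *Let $J^{1/4}\le\ell\le t^{1/5}$ and $a\ge1$. The probability that there are $a$-low points $u_{(k)},u_{(k')}$, with $u_{(k)}$ regular and $|k-k'|\ge\ell$, is $O(a\sqrt{\lambda/\ell}+J^{-2})$.*

We obtain Lemma 1 by applying the next lemma twice. A *$w$-block* is an interval $B_i=[iw,(i+1)w)$. It is *$h$-balanced* if the number of sample points in it is within $h\sqrt w$ of $w$.

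**Lemma 2** *Let $a,h\ge1$ and $100h^2\le w\le\sqrt t/2$. Consider the event that there are $a$-low points $u,u'$ such that $u$ is regular, $|u-u'|\ge2w$, and both neighbors of the $w$-block containing $u$ are $h$-balanced. Its probability is $O(ah/\sqrt w)$.*

*Proof:* For each block $B_i$ containing a regular point, let $\phi_i$ be the infimum of $V$ outside $B_{i-1}\cup B_i\cup B_{i+1}$ minus its infimum on $B_i$. Indices that differ by two or more cannot both have $\phi_i>0$. Thus
$$\sum_i\Pr(\phi_i>0)\le2. \tag{1}$$
Let $\mathcal E_i$ be the event that $|\phi_i|\le a$ and that $B_{i-1}$ and $B_{i+1}$ are $h$-balanced. The event in the lemma implies some $\mathcal E_i$.

Suppose that we move one sample point from $B_{i+1}$, where its value is $x$, to $B_{i-1}$, where its value is $x'$. To the left of the three blocks, $V$ is unchanged. To their right, it falls by $x-x'$. At $u\in B_i$ it falls by $1+Q(u)-x'$, which by regularity is at least $x-x'+1/2$. So the move raises $\phi_i$ by at least $1/2$.

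Condition on the sample points outside $B_{i-1}\cup B_{i+1}$, and on the offsets of the other $\nu$ points within their blocks. To assign these $\nu$ points to blocks, order them at random and put the first $S\sim\mathrm{Bin}(\nu,1/2)$ on the left. Condition on the order too. Now $\phi_i$ is a function of $S$ that rises by at least $1/2$ per step.

Put $y=\sqrt w/h$. We may assume $a\le y/10$, since otherwise the lemma is trivial. Suppose that $\mathcal E_i$ holds at $S=S_0$. Then $|\nu-2w|\le 2h\sqrt w$ and $|S_0-\nu/2|\le h\sqrt w$. Every value of $S$ giving $\mathcal E_i$ is within $4a$ of $S_0$, and every $S\in(S_0+2a,S_0+y]$ gives $\phi_i>0$.

Within distance $y$ of $S_0$, consecutive binomial probabilities have ratio $\exp(\pm O(h/\sqrt w))$. All these probabilities therefore agree up to a constant factor. Hence $\Pr(\mathcal E_i)=O(a/y)\Pr(\phi_i>0)$, and (1) completes the proof. $\square$

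*Proof of Lemma 1:* We may assume $a\le\sqrt\ell$. Let $w=\ell/10$, and call the blocks of length $\lceil J^2\rceil w$ *coarse*. With $N(u)=|\{i:u_i\le u\}|$ and $Q^{-1}(y)=\sup\{u:Q(u)\le y\}$, we have
$$V(u)=t-N(u)+\int_0^{Q(u)}\big(t-N(Q^{-1}(y))\big)\,dy .$$
Replace $N$ by its linear interpolation between coarse endpoints. Under (E1), this changes $V$ by $O(J^{3/2}\sqrt w)$. Choose a point $\bar u$ that minimizes the resulting function to within 1. Then $\bar u$ depends only on the coarse counts, and under (E1) it is $J^2\sqrt w$-low.

Apply Lemma 2 with block length $J^{10}w$, tolerance $J^2\sqrt w$, and $h=O(\sqrt J)$. The balance condition follows from (E1). Except with probability $O(J^{-2})$, every regular $a$-low point is thus within $2J^{10}w$ of $\bar u$.

Now condition on coarse counts that obey the bounds in (E1). Each $w$-block inside a full coarse block has a binomial count with mean $w\pm O(\sqrt w)$. Only $O(J^{10})$ such blocks lie within $3J^{10}w$ of $\bar u$. Since $w\gg\lambda$, they are all $h$-balanced for some $h=O(\sqrt\lambda)$, except with probability $O(J^{-2})$.

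Outside these exceptional events, the five $w$-blocks centered on the block of $u_{(k)}$ are balanced and hold fewer than $\ell$ sample points. This forces $|u_{(k)}-u_{(k')}|\ge2w$. A second, unconditional application of Lemma 2 bounds the remaining probability by $O(a\sqrt{\lambda/\ell})$. $\square$

### 4.2 Guarantees about the Second Stage

**Lemma 3** *With high probability, the cell $j^*$ containing rank $K$ is special or selected.*

*Proof:* Consider the case that (E1) and (E2) hold and $j^*$ is ordinary. Call level $q$ *clear* if
$$W_{\rho_j}-W_K>G_q:=\sqrt{Lr^q}/\lambda\qquad\text{whenever } r^q/4\le|j-j^*|\le r^q .$$
These ranks $\rho_j$ are at least $Lr^q/5$ away from $K$. By Lemma 1, the probability that we are in this case and $q$ is not clear is $O(\lambda^{-1/2})$. By Markov's inequality, we may assume that at least half the levels are clear. Condition on the sorted sample and on the pilots.

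Let $Z(j)=E(j)/\delta-(\rho_j-j)$, so that $F(j)=T(p_j)-\rho_j-Z(j)$. The process $Z$ sums independent centered terms, one for each nonpilot example. Each term is bounded by $1/\delta$ and has variance $(1-\delta)/\delta$.

The right derivatives of $R$ and $T$ at $b$ are the number of examples above $b$ and $L$ times the number of pilots above $b$. Between pilots within $t^{0.1}$ places of $j^*$, at least $g/2$ pilots lie above $b$. There (E2) makes the ratio of the derivatives $1\pm t^{-1/4}$. Moreover,
$$R(p_j)-R(p_{j^*})=W_{\rho_j}-W_{\rho_{j^*}}+\rho_j-\rho_{j^*},$$
and $0\le W_{\rho_{j^*}}-W_K\le K-\rho_{j^*}=O(LJ)$. It follows that, for $|j-j^*|\le t^{0.1}$,
$$F(j)-F(j^*)\ \ge\ \tfrac12(W_{\rho_j}-W_K)-O(LJ)-\big(Z(j)-Z(j^*)\big). \tag{2}$$

At level $q$, let the sign $\pm$ point from $j^*$ toward the partner of its group. Define
$$Y_q=Z\big(j^*\pm(r^q/2-r^{q-1})\big)-Z\big(j^*\pm r^{q-1}\big),\qquad \sigma_q=\sqrt{Lr^q/\delta}.$$
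The $Y_q$ involve disjoint sets of cells, so they are independent. Their variances are $\Theta(\sigma_q^2)$.

For $j$ in the partner group, $Z(j)-Z(j^*)-Y_q$ consists of two increments of $Z$, each over at most $2r^{q-1}$ cells. By Bernstein's inequality, with high probability all such increments, at all levels, are $O(\sigma_q\sqrt{J/r})=O(\sigma_q/J)$. On that event, (2) gives a constant $k_0$ such that the group of $j^*$ wins whenever
$$Y_q<\tfrac12G_q\cdot\mathbf 1[q\text{ is clear}]-k_0\sigma_q/J. \tag{3}$$

We have $G_q/\sigma_q=\sqrt\delta/\lambda=\Theta(J^{-1/3})$. The Berry–Esseen theorem applies to $Y_q$ with error $O(1/(\delta\sigma_q))=O(1/J)$. So (3) has probability at least $1/2-O(1/J)$ at every level, and $1/2+\Omega(J^{-1/3})$ at clear levels. The average of these probabilities exceeds $1/2+2\gamma$. By Hoeffding's inequality, (3) holds at $(1/2+\gamma)\Lambda$ or more levels, except with probability $e^{-2\gamma^2\Lambda}=o(1)$. $\square$

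### 4.3 Accuracy of Algorithm Sieve

**Lemma 4** *With high probability, the output rank $\widehat K$ satisfies $W_{\widehat K}\le W_K+O(\lambda^2J^{-1/3})$.*

*Proof:* Put $\ell_0=J^{1/3}$. The roles of the ranks are independent of $K$. With high probability, therefore, no positive rank within $L/\lambda$ of $K$ is a pilot, and no rank within $\ell_0$ of $K$ is early. Together with Lemma 3, this makes $K$ a candidate.

Let $\xi_i$ indicate that rank $i$ is early. For a candidate $k$ in an ordinary cell $j$, we have $\widehat W_k=W_k+e_k+f_k$, where
$$e_k=\sum_{\rho_j<i\le k}\frac{\xi_i-\delta}{1-\delta},\qquad 0\le f_k\le(k-\rho_j)(x_{(k)}-p_j).$$
In special cells set $e_k=f_k=0$. If $K$ lies in an ordinary cell $j$, then $W_K\le W_{\rho_j}$ implies $(t-K)(x_{(K)}-p_j)\le K-\rho_j$. Thus $f_K=O(L^2J^2/g)\le t^{-1/2}$. Since $\widehat W_{\widehat K}\le\widehat W_K$, we obtain
$$W_{\widehat K}-W_K\le|e_{\widehat K}-e_K|+t^{-1/2}. \tag{4}$$
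If both $K$ and $\widehat K$ lie in special cells, we are done. Otherwise one of the two corresponding points is regular, and Lemma 1 is available.

Let $\ell$ range over $\ell_0,2\ell_0,4\ell_0,\dots$, ending at the first value $\ell_1\ge LJ^3$. Put $\ell'=\ell$ if $2\ell\le L/\lambda$, and $\ell'=\ell+\lambda L$ otherwise. We claim that, with high probability, for each $\ell$ all candidates $k$ with $|k-K|\le2\ell$ satisfy
$$|e_k-e_K|+1\le a_\ell:=k_1\big(\lambda+\sqrt{\delta\lambda\ell'}\big),$$
where $k_1$ is a constant.

If $2\ell\le L/\lambda$, then $k$ and $K$ share a cell, so the difference involves only ranks between them. Otherwise, a cell begins at most $2\lambda L$ ranks below $\max(K-2\ell,0)$, except with probability $O(J^{-2})$. Both $e_k$ and $e_K$ are then sums over intervals within $O(\ell')$ of $K$. In either case, the maximal form of Bernstein's inequality gives the bound with failure probability $O(J^{-2})$. There are $O(J^{1/3})$ values of $\ell$, so the claim follows. In addition, Hoeffding's inequality gives $\max_k|e_k|=O(J\sqrt L)$ with high probability.

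By (4), if $\ell\le|\widehat K-K|\le2\ell$, then $u_{(\widehat K)}$ is $a_\ell$-low. If $|\widehat K-K|\ge\ell_1$, it is $O(J\sqrt L)$-low. Lemma 1 bounds the total probability of these events by
$$O\Big(\sum_\ell\big(a_\ell\sqrt{\lambda/\ell}+J^{-2}\big)+J\sqrt{L\lambda/\ell_1}\Big)=O\big(\lambda\sqrt\delta\,(\ln L+\lambda)\big)+o(1)=o(1),$$
because $\lambda\sqrt\delta\ln L=O(1/\lambda)$.

So we may assume $|\widehat K-K|<\ell_0$. The two ranks then share a cell, with no early example between them. Hence $|e_{\widehat K}-e_K|=O(\delta\ell_0)$, and (4) proves the lemma. $\square$

### 4.4 Space and Computation Time of Algorithm Sieve

*Proof of Theorem 2:* Lemma 4 and the rounding bound give the accuracy.

For the space bound, fix arbitrary scores and choose a cell index uniformly at random, dummy cells included. Its digits of weight at least $r^q$ determine its outcomes at all levels above $q$. Toggling the digit of weight $r^q/2$ reverses its outcome at level $q$. The $\Lambda$ outcomes are therefore independent fair bits, and the fraction of selected cells is at most
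$$e^{-2\gamma^2\Lambda}=\exp\big(-\Omega(J^{1/3}/\lambda^2)\big).$$
Under (E2), the algorithm stores $O(t/L+gLJ+tJe^{-2\gamma^2\Lambda})$ words of $O(J)$ bits. For large $t$, this is within the stated bound. The algorithm aborts if it would exceed that bound.

Each example is placed in its cell by binary search. Sorting, scoring and the final evaluation take $O(t\log t)$ operations in total, with workspace linear in the stored data. $\square$

## 5 Getting the Lower Bounds from Brownian Motion

We prove Theorems 1 and 3 together. The notation introduced in Sections 3 and 4 is no longer in force.

The distribution $D_M$ is sampled as follows. Draw an exponential variable of mean 1, and replace it by $M$ if it exceeds $M-1$.

If either theorem fails, there is a sequence of algorithms with $t\to\infty$, success probability at least $p$, and
$$1\le s\le t(1+\Delta)^{-2}e^{-4\kappa}.$$
For Theorem 1 we have $\kappa/J^{1/3}\to\infty$, and we set $\delta=1/\lceil J^{2/3}\rceil$. For Theorem 3 we have $\kappa/\lambda\to\infty$, and we set $\delta=1/\lceil J\rceil$. In both cases
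$$\kappa/(\delta J+\lambda)\to\infty. \tag{5}$$
By averaging, we may fix the algorithms' random bits. We will show that their success probability tends to zero.

### 5.1 The Reduction

Under $D_M$, no cutoff above $M-1$ is cheaper than $M-1$ on any example. We may thus restrict to $b\in[0,M-1]$. Put $v=1-e^{-b}$, which ranges over $[0,\theta]$ with $\theta=1-e^{-(M-1)}$.

We use the theorem of Komlós, Major and Tusnády [KMT]. It couples $n$ independent uniform variables $U_i$ with a Brownian bridge $\beta$ so that, with probability $1-O(1/n)$,
$$\sup_v\big||\{i:U_i\le v\}|-nv-\sqrt n\,\beta(v)\big|=O(\ln n).$$
If $S(y)$ counts the examples above $y$ among $n$ examples, their total cost is $S(b)+\int_0^bS(y)\,dy$. Under the coupling, this equals
$$n-\sqrt n\Big(\beta(v)+\int_0^v\frac{\beta(y)}{1-y}\,dy\Big)+O(\ln n).$$
The process in parentheses is a standard Brownian motion, by the usual stochastic differential equation for the bridge.

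Apply the coupling independently to the first $\lfloor\delta t\rfloor$ examples and to the rest. We obtain independent Brownian motions $B_1,B_2$ on $[0,1]$ such that, with high probability and uniformly in $b$,
$$C(b)=t+\sqrt{\theta t}\,X(v/\theta)+O(J),\qquad X=\sqrt\delta\,B_1+\sqrt{1-\delta}\,B_2 .$$

Call $u$ *$a$-low* for $X$ if $X(u)\le\min X+a$, and put $\epsilon=(\Delta+J^2)/\sqrt{\theta t}$. A $\Delta$-best cutoff yields an $\epsilon$-low point. An estimate of $\mathrm{OPT}$ within $\Delta$ yields an estimate of $\min X$ within $\epsilon$. In either case we call the resulting answer $Y$ *correct for $X$*.

The answer $Y$ is a function of the second segment of examples and of the memory $\Pi$ left by the first segment. The second segment and $B_2$ are jointly independent of $(\Pi,B_1)$. By (5), for large $t$,
$$1\le s\le\epsilon^{-2}e^{-3\kappa}. \tag{6}$$

### 5.2 Guarantees about the Minimum

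Let $\tau$ be the minimizer of $X$. We use the following classical facts.

- **(F1)** The variable $\tau$ has the arcsine density. It therefore avoids any given set of measure $o(1)$ with high probability. The minimizer of $X$ over $\{0,1/m,\dots,1\}$ equals $j/m$ with probability $4^{-m}\binom{2j}{j}\binom{2m-2j}{m-j}\le((j+1)(m-j+1))^{-1/2}$ [Fel, XII.8].
- **(F2)** Given $\tau$, the two paths $X(\tau\pm y)-X(\tau)$, after Brownian rescaling to unit length, are Brownian meanders [Den]. Let $\omega$ be a three-dimensional Brownian motion. The meander has density $\sqrt{\pi/2}/|\omega(1)|$ with respect to the law of $|\omega|$ on $[0,1]$ [Imh]. Since $\mathbf E|\omega(1)|^{-2}=1$, an event of probability $q$ for $|\omega|$ has probability at most $2\sqrt q$ for the meander.
- **(F3)** Started at distance $d>a$ from the origin, $\omega$ enters the ball of radius $a$ by time $y$ with probability $(a/d)\Pr(|\mathcal N(0,y)|\ge d-a)$.
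- **(F4)** For any given $y\ge1/t$, with high probability a Brownian motion on $[0,1]$ varies by at most $J\sqrt y$ on every interval of length $y$.

**Lemma 5** *(a) If $a/\sqrt y\to0$, then with high probability every $a$-low point is within $y$ of $\tau$.*

*(b) Let $Z$ be a Brownian motion independent of $X$. Suppose that $0<\sigma\le1$, $y_1\to0$, and $\sigma\ln(y_1/y_0)\to\infty$. Then with high probability some $y\in[y_0,y_1]$ satisfies*
$$X(\tau+y)-X(\tau)\le\sigma\sqrt y\qquad\text{and}\qquad Z(y)\le-3\sqrt y .$$

*Proof:* Brownian rescaling preserves $a/\sqrt y$, $\sigma$ and $y_1/y_0$, and $y_1\le 1-\tau$ with high probability. By (F2), it suffices to prove both claims with $|\omega|$ in place of the path seen from the minimum.

Part (a) holds because $\inf_{z\ge y}|\omega(z)|/\sqrt y$ is almost surely positive, with a law that does not depend on $y$.

For (b), let $z_j=4^jy_0$ for $0\le j<n=\lfloor\log_4(y_1/y_0)\rfloor$. Fix a constant $A$. Call $j$ *tame* if $|\omega(z_j)|$ and $|Z(z_j)|$ are both at most $A\sqrt{z_j}$. By Markov's inequality, at least half the indices are tame, except with probability $8/A^2$.

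Condition on the past up to a tame time $z_j$. With probability $\Omega_A(1)$ we have $2\le|\omega(2z_j)|/\sqrt{z_j}\le3$. By (F3), $\omega$ then enters the ball of radius $\sigma\sqrt{z_j}$ before time $4z_j$ with probability $\Omega(\sigma)$. Independently, $Z\le-6\sqrt{z_j}$ throughout $[2z_j,4z_j]$ with probability $\Omega_A(1)$.

Each tame index thus supplies a suitable $y$ with conditional probability $\Omega_A(\sigma)$. The failure probability is at most $8/A^2+\exp(-\Omega_A(\sigma n))$. Let $t\to\infty$, and then let $A\to\infty$. $\square$

### 5.3 Guarantees about the Memory

Put
$$N=\big\lceil\epsilon^{-2}e^{-\kappa}/\lceil J^4\rceil\big\rceil,\qquad m=N\lceil J^4\rceil .$$
By (5) and (6), $m=(1+o(1))\epsilon^{-2}e^{-\kappa}\le t$. Divide $[0,1]$ into $m$ equal grid intervals, and group them into $N$ consecutive *windows* of equal length. Let $i^*$ be the window containing the minimizer of $X$ over the grid points, taking the left window at a shared boundary.

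The path $B_1$ is described by its grid values $G$ and by one Brownian bridge on each grid interval. Let $F_i$ collect the bridges in window $i$. Then $G,F_1,\dots,F_N$ are independent. Form $X'$ from $X$ by replacing all these bridges with fresh ones. The process $X'$ has the same law and the same grid values as $X$.

The next lemma says that the algorithm does equally well against bridges that it has never seen.

**Lemma 6** $\Pr(Y\text{ is correct for }X)\le\Pr(Y\text{ is correct for }X')+o(1)$.

*Proof:* By (F4), the grid minimizer is $J/\sqrt m$-low with high probability. By Lemma 5(a), all such points lie within $J^3/m$ of $\tau$. By (F1), no window boundary is that close to $\tau$. So with high probability window $i^*$ contains every $\epsilon$-low point of $X$, and the same holds for $X'$. Up to probability $o(1)$, we may therefore judge correctness by the restriction of the process to window $i^*$.

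We next show that $G$ says little about $i^*$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, both in nats. By (F1), the grid minimizer has collision probability $O(J/m)$, and hence entropy at least $\ln m-O(\lambda)$. Thus $\mathsf H(i^*)\ge\ln N-O(\lambda)$.

We can write $X$ as $\sqrt\delta$ times a sum of $1/\delta$ independent Brownian motions, the first of which is $B_1$. The index $i^*$ is a symmetric function of them. Information about independent variables is superadditive, so
$$\mathsf I(i^*;G)\le\mathsf I(i^*;B_1)\le\delta\,\mathsf H(i^*)\le\delta J .$$
Let $\pi_i=\Pr(i^*=i\mid G)$. We have shown that $\mathbf E\ln(N\pi_{i^*})\le\delta J+O(\lambda)$. The negative part of $\ln(N\pi_{i^*})$ has mean at most 1, because $\Pr(N\pi_{i^*}\le e^{-y})\le e^{-y}$. Markov's inequality and (5) now give $\pi_{i^*}\le e^\kappa/N$ with high probability.

For each value of $G$, let $d_i$ be the mutual information between $F_i$ and $\Pi$ conditional on that value. Superadditivity gives $\sum_id_i\le s$. By (6),
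$$\mathbf E\big[d_{i^*}\cdot\mathbf 1[\pi_{i^*}\le e^\kappa/N]\big]\le e^\kappa s/N=O(J^4e^{-\kappa})=o(1). \tag{7}$$

Finally, condition on $G$, on $B_2$ and on the second segment. This fixes $i^*$, and the conditional law of $(\Pi,F_1,\dots,F_N)$ depends only on $G$. Correctness in window $i^*$ is now determined by $(\Pi,F_{i^*})$. By Pinsker's inequality, replacing $F_{i^*}$ with a fresh copy changes its probability by at most $\min(1,\sqrt{d_{i^*}/2})$. By (7), and since $\pi_{i^*}\le e^\kappa/N$ with high probability, the average change is $o(1)$. $\square$

### 5.4 Proofs of the Lower Bounds

For Theorem 1, it remains to show that fresh bridges move the minimizer.

**Lemma 7** *If $\kappa\sqrt\delta\to\infty$, then with high probability no point is $\epsilon$-low for both $X$ and $X'$.*

*Proof:* Let a bar denote linear interpolation on the grid. The bridges of $X$ and $X'$ are jointly Gaussian with correlation $1-\delta$. We may therefore realize the pair as
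$$X'=(1-\delta)X+\delta\bar X+\sigma(Z-\bar Z),\qquad \sigma=\sqrt{1-(1-\delta)^2}\ge\sqrt\delta,$$
where $Z$ is a Brownian motion independent of $X$. Each assertion below holds with high probability.

By (F4), $\bar X$ and $\bar Z$ are $J\sqrt m$-Lipschitz. Set $y_0=\epsilon^2J^6$ and $y_1=1/(4mJ^2)$. Over an interval of length $y\le y_1$, the function $\delta\bar X-\sigma\bar Z$ changes by at most $2\sigma J\sqrt m\,y\le\sigma\sqrt y$.

Since $\ln(y_1/y_0)=\kappa-O(\lambda)$, Lemma 5(b) applies with the Brownian motion $Z(\tau+\cdot)-Z(\tau)$. It gives a $y\in[y_0,y_1]$ with
$$X'(\tau+y)-X'(\tau)\le\sigma\sqrt y+\sigma\sqrt y-3\sigma\sqrt y\le-\epsilon J^2 .$$
By Lemma 5(a), every $\epsilon$-low point $u$ of $X$ is within $\epsilon^2J$ of $\tau$. Then (F4) gives $X'(u)\ge X'(\tau)-\epsilon J^{3/2}$. Hence $X'(u)>\min X'+\epsilon$. $\square$

*Proof of Theorem 1:* Here $\kappa\sqrt\delta\to\infty$. Form $X''$ in the same way as $X'$, with another set of fresh bridges. Given $(G,B_2,Y)$, the processes $X'$ and $X''$ are independent and identically distributed. By Jensen's inequality,
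$$\Pr(Y\text{ is correct for }X')^2\le\Pr(Y\text{ is correct for both }X'\text{ and }X'').$$
The pair $(X',X'')$ has the law of $(X,X')$, so the right side is $o(1)$ by Lemma 7. By Lemma 6, the success probability tends to zero, a contradiction. $\square$

*Proof of Theorem 3:* By Lemma 6, it suffices to show that $\Pr(|Y-\min X'|\le\epsilon)=o(1)$. With high probability, the minimizer of $X'$ lies in window $i^*$ and, by (F1), at distance at least $1/(mJ)$ from the grid.

Fix one of the $\lceil J^4\rceil$ grid intervals in that window. Its fresh bridge is $\zeta\psi$ plus an independent process, where $\psi$ is the tent function of height 1 on the interval and $\zeta\sim\mathcal N(0,1/(4m))$. Condition on everything except $\zeta$. This fixes $Y$, and $\min X'$ becomes a nondecreasing concave function of $\zeta$.

When the minimizer lies in this interval, at least $1/(mJ)$ from its ends, the derivative of this function is at least $2\sqrt\delta/J$ wherever it exists. The set of such $\zeta$ that also satisfy $|Y-\min X'|\le\epsilon$ therefore has measure at most $\epsilon J/\sqrt\delta$. The density of $\zeta$ is at most $\sqrt m$. Summing over the intervals of the window gives probability
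$$O\big(\epsilon J^5\sqrt{m/\delta}\big)=O(J^6e^{-\kappa/2})=o(1).\qquad\square$$

## 6 Conclusions

For independent use times on $[0,M]$ with $M>c$ and a known horizon, finding the best cutoff in hindsight to within constant total cost takes $t\exp(-(\ln t)^{1/3+o(1)})$ bits. In particular, no improvement of the $O(\sqrt t)$-space method of [KLV] can reproduce the rule that it approximates. The cutoff is nevertheless cheaper to find than its own cost, by more than any power of $\ln t$.

Our bounds are asymptotic, and we do not propose algorithm Sieve for practical use. Three questions remain open. The first is whether the factor $(\ln\ln t)^3$ in Theorem 2 can be removed. The second is whether its $o(c)$ error can be made zero when a word holds a use time exactly. The third is whether the same saving is possible without knowing $t$.
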